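# Explaining Nexus of Similarity between Few Entities: Replication Width and a Complexity Dichotomy under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a few entities of a knowledge base, which other entities share everything that they have in common? In the framework of Amendola, Manna and Ricioppo, common properties are conjunctive formulas, and this question is NP-complete already for two entities. Restricting the shape of formulas can make it easier, but it can also make it harder. We determine which restrictions give tractability.

Let $\mathcal C$ be a class of graphs that is closed under subgraphs and definable in monadic second-order logic, for example any minor-closed class. Admit the formulas whose quantified variables are connected according to graphs of $\mathcal C$, and bound the number of given entities and the arity of predicates. Under the Exponential Time Hypothesis (ETH), the question is in P if, and only if, $\mathcal C$ has bounded *replication width*. This means that its connected graphs have tree decompositions of bounded width whose branches can be copied any number of times without leaving $\mathcal C$. The lower bound needs only closure under subgraphs.

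When $\mathcal C$ also has bounded pathwidth, no hypothesis is needed: the question is in P if $\mathcal C$ omits a path, and PSPACE-complete otherwise. This proves a conjecture of Montacute and Shah on the $k$-pebble-relation game, for every $k\ge2$ and over a signature depending only on $k$.

## 1 Introduction

People compare things by naming what they have in common. A visitor who enjoyed two museums may notice that each offers a tour covering a painting, a statue and a tapestry, and may ask which other museums do so. Recommenders and query-by-example tools face the same question, often starting from just two or three entities.

Amendola, Manna and Ricioppo (2023) gave this question a formal semantics. Each entity has a *summary* extracted from a knowledge base. Shared properties, called *nexus of similarity*, are expressed by conjunctive formulas. The *essential expansion* of a set of entities collects all entities that have every such property. Membership in it is the task on which their comparisons and taxonomies rest. They show that it is NEXP-complete in general and NP-complete for a bounded number of entities. Their tractable case also bounds the size of summaries.

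With large summaries, the natural remedy is to use simpler formulas, which are also easier to read. For *evaluating* a formula, the shapes that help are exactly those of bounded treewidth, under a standard complexity assumption (Grohe, Schwentick and Segoufin 2001). Expansion, however, quantifies over *all* formulas of a language, so a smaller language may be harder. The full language of treewidth $k$ is tractable for boundedly many entities (Barceló and Romero 2017), but this says nothing about its sublanguages. We know of no general criterion. Even for bounded pathwidth, the complexity of the underlying problem was left as a conjecture (Montacute and Shah 2022).

**Example 1.** In a toy knowledge base, the summaries of ⟨Louvre⟩ and ⟨Prado⟩ each contain one tour, which visits a painting, a statue and a tapestry. The summary of ⟨Uffizi⟩ has one exhibit of each kind and three tours, one for every pair of exhibits. The summaries share no constant. The formula

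$$
\begin{aligned}
x\leftarrow{}&\mathsf{offers}(x,y),\ \mathsf{visits}(y,z_1),\ \mathsf{visits}(y,z_2),\ \mathsf{visits}(y,z_3),\\
&\mathsf{painting}(z_1),\ \mathsf{statue}(z_2),\ \mathsf{tapestry}(z_3)
\end{aligned}
$$

holds for the first two museums and fails for the third. Its quantified variables form a tree. No formula whose quantified variables form paths does the same, because each tour variable is then adjacent to at most two exhibit variables.

The formula can be found by refuting the three tours of the Uffizi separately and gluing the refutations at $y$. Trees allow such gluing without limit. Paths do not, so one path has to defeat many options at once. ∎

We show that the freedom to glue is exactly what tractability requires, and we measure it by a parameter called *replication width*. For boundedly many entities and bounded predicate arity, our results are as follows.

- If a subgraph-closed class has unbounded replication width, then expansion is not in P unless ETH fails, already for two entities.
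- If a subgraph-closed class has bounded replication width and is finite-state, then expansion is in P. Every class definable in monadic second-order logic is finite-state.
- For subgraph-closed finite-state classes of bounded pathwidth, expansion is either in P or PSPACE-complete.

For instance, under ETH, hard and easy languages alternate along the chain

$$\text{paths}\subset\text{forests}\subset\text{outerplanar}\subset\text{treewidth}\le2\subset\text{planar of treewidth}\le3\subset\text{treewidth}\le3 .$$

Section 2 recalls the framework and defines *shaped languages*. Section 3 introduces *replication width*. Section 4 presents the *reasoning tasks*, and Section 5 gives the two *dichotomies*. Section 6 reviews *related work*, and Section 7 concludes. Complete proofs are in the appendix.

## 2 Knowledge Modelling

### 2.1 Structures and Graphs

A *structure* is a finite set of atoms, and its *elements* are the terms occurring in them. We assume that it contains $\top(t)$ for every element $t$, and we leave these atoms implicit. We write $F\to A$ if some map on elements sends every atom of $F$ to an atom of $A$. The *Gaifman graph* of $F$ joins distinct elements that occur in a common atom. We call $F$ *connected* if this graph is connected.

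Graphs are finite and simple. A class of graphs is *monotone* if it is closed under subgraphs.

An *$s$-graph* is a graph with a list of $s$ distinct *boundary* vertices. The sum $H\oplus K$ of two $s$-graphs identifies their boundaries, keeps that boundary, and merges parallel edges. Given a class $\mathcal C$, write $H\preceq H'$ if

$$H'\oplus K\in\mathcal C\ \text{ implies }\ H\oplus K\in\mathcal C\quad\text{for every } s\text{-graph }K .$$

The equivalence classes of this preorder are called *types*. Gluing into a larger graph preserves $\preceq$, since the rest of that graph can be absorbed into $K$. If $\mathcal C$ is monotone and $H$ is a subgraph of $H'$ with the same boundary, then $H\preceq H'$.

The class $\mathcal C$ is *finite-state* if there are finitely many types for each $s$. Every class definable in monadic second-order logic is finite-state (Courcelle 1990). This includes all minor-closed classes (Robertson and Seymour 2004).

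### 2.2 Selective Knowledge Bases

We follow Amendola, Manna and Ricioppo (2023). A *dataset* is a nonempty structure whose elements are constants. A *selective knowledge base* $\mathcal K=(D,\varsigma)$ consists of a dataset $D$ and an algorithm $\varsigma$. The algorithm assigns to each tuple $\tau$ of constants of $D$ a dataset $\varsigma(\tau)\subseteq D$ that contains those constants, called the *summary* of $\tau$.

A *unit* is a nonempty set $\mathbf U=\{\tau_1,\dots,\tau_m\}$ of $n$-tuples, with $n>0$, in which no two columns are equal.

An *explanation* is a formula $\varphi=x_1,\dots,x_n\leftarrow\alpha_1,\dots,\alpha_l$ with distinct free variables $x_i$, each of which occurs in some atom $\alpha_j$. Atoms may contain constants and further, existentially quantified, variables. Each atom must be linked to a free variable by a chain of atoms in which consecutive ones share a term. The set of explanations is denoted by $\mathbb{NXL}$.

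A tuple $\tau$ is an *instance* of $\varphi$ if the atoms of $\varphi$ map into $\varsigma(\tau)$ by a homomorphism that fixes constants and sends $x_1,\dots,x_n$ to $\tau$. The explanation *interprets* $\mathbf U$ if all tuples of $\mathbf U$ are instances of it.

### 2.3 Shaped Languages

The *shape* of $\varphi$ is the graph on its quantified variables in which two variables are adjacent when they share an atom.

**Definition 1.** The language $\mathbb{NXL}[\mathcal C]$ consists of the explanations whose shape has all its connected components in $\mathcal C$. The *essential expansion* $\mathit{ess}_{\mathcal C}(\mathbf U,\mathcal K)$ is the set of tuples that are instances of every formula of $\mathbb{NXL}[\mathcal C]$ interpreting $\mathbf U$.

Taking all graphs for $\mathcal C$ gives the original notion. Each $\mathbb{NXL}[\mathcal C]$ is closed under conjunction, so the essential expansion is the set of instances of a single formula of that language. We omit $\mathcal K$ when it is clear. Directly from the definition,

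$$\mathit{ess}_{\mathcal C}(\mathbf U\cup\{\tau\})\subseteq \mathit{ess}_{\mathcal C}(\mathbf U\cup\{\tau'\})\iff \tau\in \mathit{ess}_{\mathcal C}(\mathbf U\cup\{\tau'\}).\tag{1}$$

## 3 Replication Width

Consider a rooted tree decomposition of a graph $G$, with bags $\beta(t)$, and an integer $N\ge1$. We define graphs $G_t^N$ from the leaves upwards. Start with $G[\beta(t)]$. For each child $c$ of $t$, glue to it $N$ fresh copies of $G_c^N$ along $\beta(t)\cap\beta(c)$. The graph obtained at the root is the *$N$-th replica* $G^N$. Thus $G=G^1\subseteq G^2\subseteq\cdots$.

**Definition 2.** A rooted tree decomposition of $G$ is *replicable* in $\mathcal C$ if $G^N\in\mathcal C$ for all $N$. For connected $G\in\mathcal C$, let $\mathit{rep}_{\mathcal C}(G)$ be the least width of such a decomposition. The *replication width* $\mathit{rep}(\mathcal C)$ is the supremum of these numbers.

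The decomposition with one bag is always replicable. Hence $\mathit{rep}_{\mathcal C}(G)$ lies between the treewidth of $G$ and $|V(G)|-1$. It depends on the class: a long path has value one among forests, but a large value among paths.

**Proposition 1.** *The following classes have bounded replication width:*

1. *graphs of treewidth at most $k$;*
2. *graphs that become forests after deleting at most $k$ vertices;*
3. *every monotone finite-state class that omits some path.*

**Proposition 2.** *A monotone class has unbounded replication width in each of these cases:*

1. *it has bounded degree and contains arbitrarily large connected graphs;*
2. *it excludes some $K_{s,N}$ as a minor and contains arbitrarily large $s$-connected graphs.*

The second case covers cacti and outerplanar graphs, using cycles and $s=2$. It also covers planar graphs of treewidth at most three, using wheels and $s=3$.

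## 4 Key Reasoning Tasks

We consider the decision tasks of the original framework, relative to a fixed class $\mathcal C$. In the following table, $E(\tau)$ stands for $\mathit{ess}_{\mathcal C}(\mathbf U\cup\{\tau\})$.

| Problem | Input | Question |
|---|---|---|
| ESS($\mathcal C$) | $\mathcal K,\mathbf U,\tau$ | Is $\tau\in\mathit{ess}_{\mathcal C}(\mathbf U)$? |
| DEF($\mathcal C$) | $\mathcal K,\mathbf U$ | Is $\mathit{ess}_{\mathcal C}(\mathbf U)=\mathbf U$? |
| SIM($\mathcal C$) | $\mathcal K,\mathbf U,\tau,\tau'$ | Is $E(\tau)=E(\tau')$? |
| PREC($\mathcal C$) | $\mathcal K,\mathbf U,\tau,\tau'$ | Is $E(\tau)\subsetneq E(\tau')$? |
| INC($\mathcal C$) | $\mathcal K,\mathbf U,\tau,\tau'$ | Are $E(\tau)$ and $E(\tau')$ incomparable? |

As in that framework, the *general* case assumes that predicates have bounded arity and that $\varsigma$ runs in polynomial time. The *medial* case also bounds $|\mathbf U|$. Summaries are unbounded in both. Without the bound on $|\mathbf U|$, one quantified variable already causes hardness.

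**Proposition 3.** *If $\mathcal C$ contains the one-vertex graph, then ESS($\mathcal C$) is coNP-hard in the general case.*

We therefore study the medial case, through an auxiliary problem. A *separator* for structures $A,B$ is a connected structure $F$, with Gaifman graph in $\mathcal C$, such that $F\to A$ and $F\not\to B$. The problem SEP($\mathcal C$) asks whether two given structures of bounded arity have a separator.

**Proposition 4.** *Let $\mathcal C$ be monotone.*

1. *In the medial case, ESS($\mathcal C$) can be decided in polynomial time with an oracle for SEP($\mathcal C$).*
2. *SEP($\mathcal C$) over unary and binary predicates reduces in polynomial time to the complement of ESS($\mathcal C$). The reduction uses only such predicates and a unary unit with two tuples.*

## 5 Computational Analysis

**Elements of complexity theory.** ETH states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{\delta n})$ (Impagliazzo, Paturi and Zane 2001). We write UB and LB for upper and lower bounds.

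**The tractable languages.** Our main result is the following.

**Theorem 1.** *Let $\mathcal C$ be a monotone class of graphs.*

- *(UB) If $\mathcal C$ is finite-state and $\mathit{rep}(\mathcal C)<\infty$, then SEP($\mathcal C$) and medial ESS($\mathcal C$) are in P.*
- *(LB) If $\mathit{rep}(\mathcal C)=\infty$, then neither problem is in P, unless ETH fails. This holds already for unary and binary predicates and for unary units with two tuples.*

*Proof sketch.* (UB) Replicable decompositions are generated by finitely many rules that allow arbitrary gluing. Partial matches into the candidate's summary can then be refuted one at a time, as in Example 1.

(LB) The essential case is bounded treewidth. Fix $w$ and a graph $G\in\mathcal C$ for which $\mathit{rep}_{\mathcal C}(G)$ is large enough. We spread an $n$-bit truth assignment over $G$ so that each vertex holds $n/w$ bits and any $w$ vertices determine the assignment.

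A formula may contain many overlapping copies of $G$ with conflicting data. However, it cannot contain the large replicas of a narrow decomposition of $G$. A covering lemma deduces from this that every copy of $G$ passes through a connected region in which $w$ vertices of $G$ are each represented just once. These vertices determine an assignment. If the 3-CNF input is unsatisfiable, the region can name a clause that this assignment falsifies, and a structure of polynomial size can check the claim. The reduction has size $2^{2n/w}n^{O(1)}$, and $w$ is arbitrary. ∎

**Corollary 1.** *Assume ETH, and let $\mathcal C$ be monotone and finite-state. In the medial case, each of ESS($\mathcal C$), SIM($\mathcal C$), PREC($\mathcal C$), INC($\mathcal C$), and DEF($\mathcal C$) on unary units is in P if, and only if, $\mathit{rep}(\mathcal C)<\infty$.*

**Languages of bounded pathwidth.** Here the hard side can be identified exactly.

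**Theorem 2.** *Let $\mathcal C$ be a monotone finite-state class of bounded pathwidth. If $\mathcal C$ omits a path, then SEP($\mathcal C$) and medial ESS($\mathcal C$) are in P. Otherwise both are PSPACE-complete. Hardness of SEP($\mathcal C$) holds for a fixed structure $A$ and a fixed signature, both depending only on the pathwidth bound.*

*Proof sketch.* (UBs) Use Proposition 1 and Theorem 1, or guess a separator along a path decomposition. (LB) We encode universality of automata so that a rejected word gives a path that separates. If no word is rejected, any separating structure needs a vertex of degree three. Substituting this construction into itself preserves the path in the first case. In the second case, each substitution raises the required pathwidth by one. ∎

Montacute and Shah (2022, Conjecture 1) conjectured that deciding $\mathbb{PR}_kA\to B$ is PSPACE-complete for fixed $k$, where $\mathbb{PR}_k$ is their pebble-relation comonad. By their work and that of Dalmau (2005), this relation holds exactly when every structure of pathwidth less than $k$ that maps to $A$ also maps to $B$. Theorem 2 therefore gives the following.

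**Corollary 2.** *For every $k\ge2$, deciding $\mathbb{PR}_kA\to B$ is PSPACE-complete over a signature of unary and binary predicates that depends only on $k$.*

## 6 Related Work

### 6.1 Entity Comparison and Query by Example

Amendola et al. (2025) continue the study of nexus of similarity and obtain tractability when both units and summaries are small. Petrova et al. (2019) use acyclic queries to make entity comparison practical. Without restrictions on shape, definability and query by example are coNEXP-complete (Willard 2010; ten Cate and Dalmau 2015).

The closest earlier result is due to Barceló and Romero (2017). They treat the language of treewidth $k$, measured on quantified variables as it is here, through the existential pebble game (Kolaitis and Vardi 1995; Dalmau, Kolaitis and Vardi 2002). Our upper bound extends that game with graph types. Our lower bound supplies the converse.

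### 6.2 Additional Related Topics and Tools

Grohe, Schwentick and Segoufin (2001) and Grohe (2007) classify query evaluation, and we use their grid argument when treewidth is unbounded. Seppelt (2024) shows that equality of homomorphism *counts* over any class of bounded treewidth definable in monadic second-order logic can be tested in randomized polynomial time. Theorems 1 and 2 show that the *existence* of homomorphisms behaves differently.

Centered colourings and restricted dualities, including the construction in Lemma 3, are due to Nešetřil and Ossona de Mendez (2006, 2008). Copying the parts of a graph behind small separators is familiar from subgraph counting (Eppstein 1993; Liu 2021), and Lemma 2 is in the spirit of the delta-system method (Füredi 1983). Assignments are spread by Reed–Solomon coding, as in information dispersal (Rabin 1989). The three-branch argument for pathwidth is classical (see Ellis, Sudborough and Turner 1994).

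## 7 Discussion and Conclusion

For the designer of an explanation language, small treewidth is not enough. The language must also allow subformulas to be repeated at their points of attachment. Requirements meant to help a reader, such as few neighbours per variable or a drawing without crossings, can remove this freedom and with it tractability.

Two limits should be noted. The lower bound of Theorem 1 relies on ETH and does not establish NP- or coNP-hardness. Also, our results concern expansions and comparisons; they do not assert that a logically most specific explanation exists in a restricted language. It remains open whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$ for finite-state classes, and whether bounded replication width can be decided from a list of excluded minors.

## References

- Amendola, G.; Cofone, P.; Manna, M.; Ricioppo, A. 2025. Navigating taxonomic expansions of entity sets driven by knowledge bases. arXiv:2512.16953.
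- Amendola, G.; Manna, M.; Ricioppo, A. 2023. Characterizing nexus of similarity within knowledge bases: A logic-based framework and its computational complexity aspects. arXiv preprint.
- Barceló, P.; Romero, M. 2017. The complexity of reverse engineering problems for conjunctive queries. *ICDT*.
- ten Cate, B.; Dalmau, V. 2015. The product homomorphism problem and applications. *ICDT*.
- Courcelle, B. 1990. The monadic second-order logic of graphs I. *Inf. Comput.* 85.
- Dalmau, V. 2005. Linear Datalog and bounded path duality of relational structures. *LMCS* 1.
- Dalmau, V.; Kolaitis, P.; Vardi, M. 2002. Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*.
- Ellis, J.; Sudborough, I.; Turner, J. 1994. The vertex separation and search number of a graph. *Inf. Comput.* 113.
- Eppstein, D. 1993. Connectivity, graph minors, and subgraph multiplicity. *J. Graph Theory* 17.
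- Füredi, Z. 1983. On finite set-systems whose every intersection is a kernel of a star. *Discrete Math.* 47.
- Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54.
- Grohe, M.; Schwentick, T.; Segoufin, L. 2001. When is the evaluation of conjunctive queries tractable? *STOC*.
- Impagliazzo, R.; Paturi, R.; Zane, F. 2001. Which problems have strongly exponential complexity? *JCSS* 63.
- Kolaitis, P.; Vardi, M. 1995. On the expressive power of Datalog: Tools and a case study. *JCSS* 51.
- Liu, C.-H. 2021. Homomorphism counts in robustly sparse graphs. arXiv preprint.
- Meyer, A.; Stockmeyer, L. 1972. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*.
- Montacute, Y.; Shah, N. 2022. The pebble-relation comonad in finite model theory. *LICS*; arXiv:2110.08196.
- Nešetřil, J.; Ossona de Mendez, P. 2006. Tree-depth, subgraph coloring and homomorphism bounds. *Eur. J. Comb.* 27.
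- Nešetřil, J.; Ossona de Mendez, P. 2008. Grad and classes with bounded expansion III. *Eur. J. Comb.* 29.
- Petrova, A.; Kostylev, E.; Cuenca Grau, B.; Horrocks, I. 2019. Query-based entity comparison in knowledge graphs revisited. *ISWC*.
- Rabin, M. 1989. Efficient dispersal of information for security, load balancing, and fault tolerance. *J. ACM* 36.
- Robertson, N.; Seymour, P. 1986. Graph minors V. *JCTB* 41.
- Robertson, N.; Seymour, P. 2004. Graph minors XX. *JCTB* 92.
- Seppelt, T. 2024. An algorithmic meta theorem for homomorphism indistinguishability. *MFCS*.
- Willard, R. 2010. Testing expressibility is hard. *CP*.

## Appendix A. Proofs of Propositions

**Proof of Proposition 1.** (1) A replica inherits a tree decomposition of the same width.

(2) Suppose $G-S$ is a forest with $|S|\le k$, and root each of its trees. Use $S$ as the root bag. Below it, follow the forest and give each vertex $v$ the bag consisting of $S$, $v$ and the parent of $v$, if there is one. Then $G^N-S$ is a forest.

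(3) Depth-first search trees of connected graphs $G\in\mathcal C$ have depth at most some $d$. For a vertex $v$, let $H_v$ be the subgraph induced by $v$, its descendants and its ancestors, with its proper ancestors as boundary.

The sums $H,\ H\oplus H,\dots$ increase under $\preceq$. Since there are finitely many types with boundary size at most $d$, there is an $M$ such that the type of a sum of at least $M$ graphs of one type does not depend on their number.

Call a non-root vertex $v$ *frequent* if at least $M$ children $u$ of its parent have $H_u$ of the same type as $H_v$. Cut the tree above every frequent vertex. The resulting pieces have bounded degree and depth, hence bounded size. Each piece, together with the ancestors of its top vertex, forms a bag of a rooted tree decomposition.

Replication only multiplies subtrees rooted at frequent vertices. By induction from the leaves, it changes the type of no $H_v$. At the root this gives $G^N\in\mathcal C$. ∎

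**Proof of Proposition 2.** Let $G$ be $s$-connected, with $s=1$ in the first case. Consider a decomposition in which no bag is $V(G)$. Choose a deepest node $t$ whose subtree covers $V(G)$, and a component $Y$ of $G-\beta(t)$.

The set $Y$ and its neighbours are covered by the subtree of one child of $t$, and that subtree misses some vertex. So $Y$ has at least $s$ neighbours, all in $\beta(t)$. In $G^N$, there are $N$ disjoint copies of $Y$ attached to the same copies of these neighbours. Hence $G^N$ has a $K_{s,N}$ minor and a vertex of degree at least $N$. In either case the decomposition is not replicable. ∎

In the reductions below, $\varsigma$ always returns the connected components of $D$ that meet the given tuple.

**Proof of Proposition 3.** Take a nonempty CNF formula $\psi$ with $m\ge2$ variables. For its $i$-th variable, create a component with atoms $r(a_i,c_{i,0})$ and $r(a_i,c_{i,1})$. Add $P_L(c_{i,v})$ for every literal $L$ except the one falsified by giving that variable the value $v$. A last component has atoms $r(b,b_C)$ for all clauses $C$, and $P_L(b_C)$ whenever $L\notin C$. Let $\mathbf U=\{\langle a_1\rangle,\dots,\langle a_m\rangle\}$.

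Suppose an assignment satisfies $\psi$. Take $x\leftarrow r(x,y)$ and add $P_L(y)$ for all true literals $L$. This formula interprets $\mathbf U$ and fails on $\langle b\rangle$.

Suppose instead that $\psi$ is unsatisfiable, and let $\varphi$ interpret $\mathbf U$. It has no constants, because the summaries are disjoint. Each of its variables is sent either to $a_i$ for all $i$, or to some $c_{i,v_i}$ for all $i$. Send the former variables to $b$. Send each of the latter to $b_C$, for a clause $C$ falsified by $(v_1,\dots,v_m)$. This preserves all atoms, so $\langle b\rangle\in\mathit{ess}_{\mathcal C}(\mathbf U)$. ∎

**Proof of Proposition 4.** (1) A *template* is an atom, over a predicate of $D$, whose arguments are constants of $D$, free variables or blanks. There are polynomially many templates. Regard one with $j\ge1$ blanks as a $j$-ary predicate.

For a tuple $\tau'$, let $S(\tau')$ have the elements of $\varsigma(\tau')$. A template holds of $\bar c$ in $S(\tau')$ if substituting $\bar c$ for its blanks and $\tau'$ for the free variables gives an atom of $\varsigma(\tau')$. Put $B=S(\tau)$, and let $A$ be the direct product of $S(\tau_1),\dots,S(\tau_m)$. Both have polynomial size.

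Split a formula into *blocks*. A block is either a single atom without quantified variables, called a *ground* block, or the set of atoms that meet one component of the shape. A formula holds on a tuple exactly when all its blocks do. Non-ground blocks correspond to connected structures $F$ over templates. Such a block holds on all of $\mathbf U$ iff $F\to A$, and it holds on $\tau$ iff $F\to B$. Call a block *valid* if it holds on all of $\mathbf U$ and is ground or has its shape in $\mathcal C$.

Let $T$ be the least set that contains the free variables and all constants of any valid block that mentions a term of $T$. We claim that $\tau\notin\mathit{ess}_{\mathcal C}(\mathbf U)$ iff some valid block mentions a term of $T$ and fails on $\tau$.

For one direction, order the blocks of an interpreting explanation so that each contains a free variable or a constant of an earlier block. Then all of them mention terms of $T$. For the other, conjoin the failing block, the atoms $\top(x_i)$, and one witnessing block for each constant added to $T$, renaming quantified variables apart. The result is in $\mathbb{NXL}[\mathcal C]$, interprets $\mathbf U$ and fails on $\tau$.

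Ground blocks can be enumerated. For the others, let $I_T$ be the one-element structure satisfying exactly the templates that mention no term of $T$. A structure fails to map to $I_T$ iff it mentions a term of $T$. Therefore a non-ground block adds $c$ to the current set $T$ iff $(A,\ I_T\sqcup I_{\{c\}})$ has a separator. We compute $T$ by iterating this test, and finally test $(A,\ B\sqcup I_T)$.

(2) Let $r$ and $\mathsf{tag}$ be fresh predicates. Extend a structure by a new *root* that satisfies $\mathsf{tag}$ and has an $r$-atom to every old element. Let $D$ be the disjoint union of two extended copies of $A$, with roots $a_1,a_2$, and an extended copy of $B$, with root $b$. Put $\mathbf U=\{\langle a_1\rangle,\langle a_2\rangle\}$ and $\tau=\langle b\rangle$.

Given a separator $F$, regard its elements as variables and let $y$ be one of them. Then $x\leftarrow r(x,y),F$ is in $\mathbb{NXL}[\mathcal C]$, interprets $\mathbf U$ and fails on $\tau$.

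Conversely, suppose there is no separator, and let $\varphi\in\mathbb{NXL}[\mathcal C]$ interpret $\mathbf U$. It has no constants. Fix a homomorphism that witnesses the instance $\langle a_1\rangle$, and consider the structure induced by the variables not sent to $a_1$. Each component of it maps to $A$ and, by monotonicity, has its Gaifman graph in $\mathcal C$. So each maps to $B$. Sending the remaining variables to $b$ shows that $\tau$ is an instance of $\varphi$. ∎

## Appendix B. Gadgets and Lemmas

We use two results of Nešetřil and Ossona de Mendez (2006).

- **(F1)** For all $k,p$ there is a $q$ such that every graph of treewidth at most $k$ has a $q$-colouring with this property: each connected subgraph that uses at most $p$ colours uses some colour exactly once. In particular, any $p$ colour classes induce a graph of treedepth at most $p$.
- **(F2)** For a finite set of vertex colours, there are finitely many coloured graphs of treedepth at most $p$, up to equivalence under colour-preserving homomorphisms.

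### B.1 Covering the Copies of a Graph

Fix a connected graph $G$ and an integer $w\ge2$. A set $Y\subseteq V(G)$ is *connected* if $G[Y]$ is, and $\partial Y$ denotes its set of outside neighbours.

A *labelled graph* is a graph $F$ with a homomorphism $\lambda:F\to G$. A *$Y$-section* of $F$ is a homomorphism $s:G[Y]\to F$ with $\lambda(s(v))=v$ for all $v\in Y$. A *section* is a $V(G)$-section.

A *scheme* for a connected set $Y$ is defined recursively. It consists of a nonempty set $X\subseteq Y$ with $|X|<w$, together with a scheme $\pi_Z$ for every component $Z$ of $G[Y\setminus X]$. There are finitely many schemes.

For such a scheme $\pi$, the labelled graph $R_N(\pi)$ consists of $G[X]$ and $N$ disjoint copies of each $R_N(\pi_Z)$. Every $x\in X$ is joined to all vertices of these copies whose labels are adjacent to $x$ in $G$.

**Lemma 1.** *Let $\mathcal C$ be monotone and of treewidth at most $k$, and let $G\in\mathcal C$ satisfy $\mathit{rep}_{\mathcal C}(G)\ge w+k$. There is an $N$ such that $R_N(\pi)\notin\mathcal C$ for every scheme $\pi$ for $V(G)$.*

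*Proof.* A scheme $\pi$ gives a rooted tree decomposition, with a bag $X\cup\partial Y$ for each step of its recursion. The $N$-th replica of this decomposition is $R_N(\pi)$.

Suppose all these replicas belong to $\mathcal C$. For every non-root step, $R_{k+1}(\pi)$ has a $K_{|\partial Y|,k+1}$ minor, so $|\partial Y|\le k$. At the root, $\partial Y$ is empty. The decomposition is then replicable and has width less than $w+k$, a contradiction.

So each scheme has a replica outside $\mathcal C$. By monotonicity, the largest of the finitely many indices works for all schemes. ∎

A *mark* in a labelled graph $F$ is a triple $(X,Y,W)$ such that:

- $X\subseteq Y\subseteq V(G)$, the set $Y$ is connected, and $|X|=w$;
- $W\subseteq V(F)$, and no component of $F[W]$ contains two vertices with the same label from $X$.

The mark *catches* a section $s$, possibly a partial one, if $s$ is defined on $Y$ and $s(Y)\subseteq W$. A mark in an induced subgraph of $F$ is also a mark in $F$.

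**Lemma 2 (covering).** *For all $k,N$ there is a number $q$, depending only on $G,w,k,N$, with the following property. Let $F$ be a labelled graph of treewidth at most $k$ that has no $R_N(\pi)$ as a labelled subgraph, where $\pi$ ranges over the schemes for $V(G)$. Then $q$ marks suffice to catch all sections of $F$.*

*Proof.* Here "bounded" means bounded in terms of $G,w,k,N$.

We will use the following *merging* step. Suppose we have induced subgraphs that are pairwise disjoint and pairwise non-adjacent, each with a list of at most $q'$ marks. Unite the sets $W$ of those marks that have the same pair $(X,Y)$ and the same position in their lists. This yields at most $4^{|V(G)|}q'$ marks, which catch everything that was caught before.

Call a labelled graph *centered* if each of its connected subgraphs uses some label exactly once.

**Claim.** Let $Y$ be connected and let $X\subseteq Y$ have size at most $w$. Let $Q$ be a centered graph with labels in $Y$, in which no label of $X$ is repeated. If $Q$ contains no $R_N(\pi)$ with $\pi$ a scheme for $Y$, then boundedly many marks catch all its $Y$-sections.

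We use induction on $|Y|$ and, for fixed $Y$, downward induction on $|X|$.

*Case $|X|=w$.* The mark $(X,Y,V(Q))$ suffices.

*Case $X=\emptyset$.* Each component of $Q$ uses some label $y$ exactly once. Apply the claim for $(Y,\{y\})$ to that component, and merge. Every $Y$-section lies within one component.

*Case $0<|X|<w$.* Delete all vertices that lie on no $Y$-section. If nothing remains, we are done. Otherwise each label of $X$ occurs exactly once, on a vertex that belongs to every $Y$-section. That vertex is therefore adjacent to every remaining vertex with an adjacent label.

For a component $Z$ of $G[Y\setminus X]$, let $Q_Z$ be the subgraph induced by the labels in $Z$. Call a component of $Q_Z$ *rich* if it contains $R_N(\pi)$ for some scheme $\pi$ for $Z$, and *poor* otherwise. Let $M$ be $N$ times the total number of schemes.

Suppose every $Q_Z$ has at least $M$ rich components. Then, for each $Z$, some $N$ of them contain $R_N(\pi_Z)$ for the same scheme $\pi_Z$. Together with the vertices labelled by $X$, they form $R_N(\pi)$ for the scheme $\pi=(X,(\pi_Z)_Z)$. This contradicts the hypothesis, also when $X=Y$.

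Hence some $Q_Z$ has fewer than $M$ rich components. Every $Y$-section maps $Z$ into a single component of $Q_Z$, and we treat the two kinds of component separately.

- To each poor component apply the claim for $(Z,\emptyset)$, and merge. The resulting marks catch all $Y$-sections that pass through poor components.
- Each rich component $R$ uses some label $z$ exactly once. Delete from $Q$ all other components of $Q_Z$, and apply the claim for $(Y,X\cup\{z\})$. This catches all $Y$-sections that pass through $R$.

The second step is performed fewer than $M$ times, so the total number of marks is bounded. This proves the claim.

Finally, take a colouring $c$ of $F$ from (F1), with $p=|V(G)|$. For each map $\theta$ from $V(G)$ to the colours, let $F_\theta$ be induced by the vertices $y$ with $c(y)=\theta(\lambda(y))$. It uses at most $p$ colours, and equal labels have equal colours in it. So it is centered. Each section $s$ lies in $F_{c\circ s}$. It remains to apply the claim for $(V(G),\emptyset)$ to the boundedly many graphs $F_\theta$. ∎

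### B.2 A Restricted Duality

In the next lemma, homomorphisms preserve colours. We include its short proof for completeness.

**Lemma 3 (Nešetřil and Ossona de Mendez).** *Fix $k$, a finite set $\Gamma$ of vertex colours, and a finite set $\mathcal P$ of connected $\Gamma$-coloured graphs. Call a $\Gamma$-coloured graph $\mathcal P$-free if no member of $\mathcal P$ maps to it. There is a finite $\mathcal P$-free graph $B_0$ to which every $\mathcal P$-free graph of treewidth at most $k$ maps.*

*Proof.* Let $p\ge2$ bound the orders of the members of $\mathcal P$, and take $q\ge p$ from (F1). Using (F2), let $R$ be the disjoint union of finitely many representatives of the $\mathcal P$-free graphs of treedepth at most $p$. It is $\mathcal P$-free because the members of $\mathcal P$ are connected.

Below, $I$ ranges over the $p$-subsets of $\{1,\dots,q\}$. A vertex of $B_0$ of colour $\gamma$ is a tuple $(i,(r_I)_{I\ni i})$, where $1\le i\le q$ and each $r_I$ is a vertex of $R$ of colour $\gamma$. Join $(i,(r_I))$ and $(i',(r'_I))$ if $r_Ir'_I$ is an edge of $R$ for all $I$ containing $i$ and $i'$.

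In a homomorphic image of a member of $\mathcal P$, all first coordinates would lie in a single $I$. Projecting to $r_I$ would map that member to $R$. So $B_0$ is $\mathcal P$-free.

Given a $\mathcal P$-free graph $F$ of treewidth at most $k$, take $c$ from (F1) and homomorphisms $h_I:F[c^{-1}(I)]\to R$. Then $y\mapsto(c(y),(h_I(y))_{I\ni c(y)})$ maps $F$ to $B_0$. ∎

### B.3 Paths against Bounded Pathwidth

Deciding whether a nondeterministic finite automaton over $\{0,1\}$ accepts all nonempty words is PSPACE-complete (Meyer and Stockmeyer 1972).

**Lemma 4.** *For each $j\ge1$ there are a structure $A_j$, over unary and binary predicates, and a polynomial-time map from automata $\mathcal N$ to structures $B_j$ over the same predicates, such that:*

1. *if $\mathcal N$ rejects a nonempty word, then some $F$ whose Gaifman graph is a path satisfies $F\to A_j$ and $F\not\to B_j$;*
2. *otherwise, every $F$ with $F\to A_j$ and $F\not\to B_j$ has pathwidth at least $j$.*

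*Proof.* **Base.** We use one binary predicate, whose atoms we call arcs, and unary predicates $S,T,P_0,P_1$.

The elements of $A_1$ are $s$, $t$ and the pairs $(i,a)\in\mathbb Z_3\times\{0,1\}$. We put $S=\{s\}$ and $T=\{t\}$, and $P_a$ holds on the pairs $(i,a)$. There are arcs from $s$ to all pairs, from all pairs to $t$, and from each $(i,a)$ to each $(i+1,a')$. Note that $A_1$ has no loops and no opposite arcs.

Let $\mathcal N$ have initial state $q_0$ and transition function $\delta$. The elements of $B_1$ are $s',t',u,d$ and the pairs $(q,a)$ of a state and a letter. We put $S=\{s'\}$ and $T=\{t'\}$, and $P_a$ holds on $u$, $d$ and the pairs $(q,a)$. The arcs are:

- $s'\to(q,a)$ for $q\in\delta(q_0,a)$;
- $(q,a)\to(q',a')$ for $q'\in\delta(q,a')$;
- $(q,a)\to t'$ for final $q$;
- $s'\to d$, $d\to d$, $u\to u$, $u\to d$ and $u\to t'$.

For $l\ge1$, the directed path labelled $S,P_{a_1},\dots,P_{a_l},T$ maps to $A_1$. A directed walk from $s'$ to $t'$ avoids $u$ and $d$. So this path maps to $B_1$ iff $a_1\cdots a_l$ is accepted, which gives (1).

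Now suppose that all nonempty words are accepted. We show:

$(*)$ If $h:F\to A_1$ and the Gaifman graph of $F$ has maximum degree at most two, then $F\to B_1$.

Each component of $F$ is an oriented path or cycle. Send directed cycles to $u$. Send $h^{-1}(s)$ to $s'$ and $h^{-1}(t)$ to $t'$. Send the other sources to $u$, and the remaining sinks to $d$.

What is left are the interiors of maximal directed paths, and these are pairwise disjoint. If such a path starts at $u$, send its interior to $u$. If it runs from $s'$ to $d$, send its interior to $d$. If it runs from $s'$ to $t'$, its interior spells a nonempty word under $h$, and we use an accepting run. This proves $(*)$, and hence (2) for $j=1$.

**Step.** Rename predicates so that $(A_1,B_1)$ uses *outer* predicates and $(A_j,B_j)$ uses disjoint *inner* ones.

The elements of $A_{j+1}$ are the pairs of an element of $A_1$ and an element of $A_j$. An outer atom holds if it holds on the first coordinates. An inner atom holds if its first coordinates are equal and it holds on the second coordinates.

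To obtain $B_{j+1}$, start with $B_1\sqcup B_j$. Add all inner atoms $P(b)$ and $E(b,b)$ with $b$ in $B_1$. Add all outer atoms that have an argument in $B_j$.

For (1), take the paths $F_1$ and $F_j$ already constructed. Replace each element of $F_1$ by a copy of $F_j$ carrying the outer labels of that element. Let each outer arc join the end of one copy to the beginning of the next. The result is a path that maps to $A_{j+1}$.

Under a homomorphism to $B_{j+1}$, each copy would go either into $B_j$, which is impossible, or to a single element of $B_1$. This would give $F_1\to B_1$, a contradiction.

For (2), suppose $F\to A_{j+1}$ and $F\not\to B_{j+1}$. Call the components of $F$ under inner atoms *cells*. A cell is *bad* if its inner atoms do not map to $B_j$. By induction, bad cells have pathwidth at least $j$.

Form $\bar F$ by deleting the other cells, contracting each bad cell, and keeping the outer atoms. First coordinates are constant on cells, so $\bar F\to A_1$. A homomorphism $\bar F\to B_1$, together with maps of the other cells to $B_j$, would give $F\to B_{j+1}$. Hence, by $(*)$, some bad cell $C_0$ is adjacent to three other bad cells $C_1,C_2,C_3$.

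Suppose $F$ has a path decomposition of width at most $j$. Then each of $C_1,C_2,C_3$ contains an entire bag of size $j+1$. Say the bag in $C_2$ lies between the other two. It must meet the connected set $C_1\cup C_0\cup C_3$, which is disjoint from $C_2$. This contradiction completes the induction. ∎

## Appendix C. Theorems

### C.1 Theorem 1, Upper Bound

By Proposition 4, it suffices to decide SEP($\mathcal C$). Let $\mathit{rep}(\mathcal C)\le w$, and consider only types with boundary size at most $w+1$.

Call a type $q$ *stable* if $q\oplus q=q$. If $q$ is stable, then any sum of graphs that are $\preceq q$ is again $\preceq q$. This includes the empty sum, which is the edgeless boundary.

**Rules.** A *body* consists of a graph $H$ with a boundary and at most $w+1$ vertices, together with a set of pairs $(\bar y_i,q_i)$. Here $\bar y_i$ is a list of distinct vertices of $H$, and $q_i$ is a stable type with that boundary size. The *value* of the body is obtained by gluing a graph of type $q_i$ to $H$ at each $\bar y_i$.

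A body is a *rule for* a stable type $q$ if its value is $\preceq q$. It is a *root rule* if its boundary is empty and its value belongs to $\mathcal C$. There are finitely many rules, and they depend only on $\mathcal C$.

**Algorithm.** A *position* is a triple $(q,\bar a,\bar b)$, where $q$ is stable and $\bar a,\bar b$ are tuples of elements of $A$ and $B$ of the matching length.

A *challenge* to this position is a rule for $q$ together with a map $f$ from $V(H)$ to $A$ that sends the boundary to $\bar a$. Let $H_f$ consist of all atoms over $V(H)$ whose elements form a clique of $H$ and whose images under $f$ belong to $A$.

An *answer* is a homomorphism $g:H_f\to B$ that sends the boundary to $\bar b$ and for which no position $(q_i,f(\bar y_i),g(\bar y_i))$ has been deleted. Root challenges and their answers are defined in the same way from root rules.

Repeatedly delete a position that has an unanswerable challenge. When none is left, report a separator iff some root challenge is unanswerable. There are polynomially many positions, challenges and possible answers, so this takes polynomial time.

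**Soundness.** We show that each deleted position $(q,\bar a,\bar b)$ has a *witness*. This is a structure with a boundary such that:

- its Gaifman graph is $\preceq q$;
- it maps to $A$ with the boundary sent to $\bar a$;
- it does not map to $B$ with the boundary sent to $\bar b$.

Take the challenge that caused the deletion. At each $\bar y_i$, glue to $H_f$ a fresh witness for every previously deleted position of the form $(q_i,f(\bar y_i),\bar b')$. By stability, the graph glued there is $\preceq q_i$. So the whole Gaifman graph is $\preceq q$. The maps to $A$ combine. A map to $B$ that sends the boundary to $\bar b$ would restrict to an answer, so there is none.

For an unanswerable root challenge, the same construction gives a structure with Gaifman graph in $\mathcal C$ that maps to $A$ but not to $B$. One of its components is a separator.

**Completeness.** Suppose all root challenges have answers when the algorithm stops. Let $F$ be connected, with Gaifman graph $G\in\mathcal C$, and let $f:F\to A$. Take a replicable decomposition of $G$ of width at most $w$.

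The types of each boundary size form a finite semigroup under $\oplus$. Choose $N$ such that the $N$-fold sum of every type under consideration is stable. For a non-root node $t$, let $\bar y_t$ list the vertices shared with its parent. Let $q_t$ be the type of the $N$-fold sum of $G_t^N$ along $\bar y_t$.

Consider the body formed by $G[\beta(t)]$ and the pairs $(\bar y_c,q_c)$ for the children $c$ of $t$. Its value is $\preceq G_t^N\preceq q_t$, so it is a rule for $q_t$. The corresponding body at the root is a root rule, because $G^N\in\mathcal C$.

Now answer the challenges given by these rules and by $f$, from the root downwards. Each answer leaves undeleted positions for the children, so the process continues to the leaves. The answers agree on shared vertices. The elements of each atom of $F$ form a clique, which lies in some bag. Hence the answers combine into a homomorphism $F\to B$. ∎

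### C.2 Theorem 1, Lower Bound

By Proposition 4, we may suppose that SEP($\mathcal C$), over unary and binary predicates, is decidable in time $O(\text{size}^c)$. We refute ETH.

**Unbounded treewidth.** Fix $h$. Some connected $G\in\mathcal C$ has an $h\times h$ grid minor, with branch sets $V_{ij}$ (Robertson and Seymour 1986). Let $A$ be $G$, with a symmetric edge predicate and a separate unary predicate $L_v$ on each vertex $v$.

Given a graph $H$ with $n$ vertices, the elements of $B$ are triples $(v,a,a')$ with $a,a'\in V(H)$, and such a triple satisfies $L_v$. For $v\in V_{ij}$ we require $a=a'$ if $i=j$, and $aa'\in E(H)$ if $i\ne j$. Join triples over adjacent vertices of $G$, subject to two conditions: within a row of the grid they must agree on $a$, and within a column they must agree on $a'$.

Rows and columns are connected, so $A\to B$ iff $H$ has an $h$-clique. Since $G\in\mathcal C$, a separator exists iff $A\not\to B$. Thus $h$-cliques can be detected in time $O(n^{4c})$ for every fixed $h$.

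By splitting the vertices into $h$ parts, 3-colourability of an $n$-vertex graph reduces to finding an $h$-clique among $O(3^{n/h})$ partial colourings. So it is decidable in time $O(2^{\varepsilon n})$ for every $\varepsilon>0$. This contradicts ETH (Impagliazzo, Paturi and Zane 2001).

**Bounded treewidth: the fixed data.** Suppose now that $\mathcal C$ has treewidth at most $k$. Fix $w\ge2$, and choose a connected $G\in\mathcal C$ with $\mathit{rep}_{\mathcal C}(G)\ge w+k$.

Take $N$ from Lemma 1 and $q$ from Lemma 2. List every possible pair $(X,Y)$ of a mark $q$ times, as $(X_j,Y_j)_{j\in J}$. By these lemmas and monotonicity, every labelled graph in $\mathcal C$ has marks $(X_j,Y_j,W_j)_{j\in J}$ that catch all its sections. Some of the sets $W_j$ may be empty.

Let $\Gamma=V(G)\times2^J$. Let $\mathcal P$ consist of the colourings $v\mapsto(v,J_v)$ of $G$ for which no $j$ lies in $\bigcap_{v\in Y_j}J_v$. Take $B_0$ from Lemma 3.

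Finally, identify $V(G)$ with a subset of a field $\mathbb F$ of order $2^r$. All these objects depend only on $\mathcal C$ and $w$, so they can be built into the algorithm.

**Encoding assignments.** Let $\psi$ be a 3-CNF formula with $n$ variables and no repeated clauses. After padding, $n=\ell wr$. Split the variables into $\ell$ groups of size $wr$. Read the values of group $g$ as the coefficients of a polynomial $f_g\in\mathbb F[z]$ of degree less than $w$.

The *share* of a vertex $v$ is $(f_1(v),\dots,f_\ell(v))\in\mathbb F^\ell$. There are $2^{n/w}$ possible shares. By interpolation, arbitrary vectors of $\mathbb F^\ell$ placed on any $w$ vertices are their shares under exactly one assignment.

**The structure $A$.** Its elements are the pairs $(v,\sigma)\in V(G)\times\mathbb F^\ell$. Such a pair satisfies the unary predicate $L_v$ and, for each $g$, the unary predicate $P_{g,\sigma[g]}$. A symmetric edge predicate joins $(v,\sigma)$ and $(v',\sigma')$ whenever $vv'\in E(G)$.

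**The structure $B$.** An *objection* for $j\in J$ is a pair $(C,\rho)$. Here $C$ is a clause of $\psi$, and $\rho$ gives a value $\rho(v,g)\in\mathbb F$ for each $v\in X_j$ and each of the at most three groups $g$ that meet $C$. We require that the polynomials of degree less than $w$ interpolating the maps $\rho(\cdot,g)$ encode values that falsify $C$. There are $O(n^3)$ objections.

An element of $B$ consists of a vertex $b$ of $B_0$, say of colour $(v,J')$, and an objection $(C_j,\rho_j)$ for each $j\in J'$. The atoms are as follows.

- The element satisfies $L_v$.
- It satisfies $P_{g,a}$ unless, for some $j\in J'$, the value $\rho_j(v,g)$ is defined and differs from $a$.
- Two elements are joined by the edge predicate if their vertices are adjacent in $B_0$ and they carry the same objection for every index that they have in common.

The structure $B$ has size $n^{O(1)}$, and both structures can be built in time $2^{2n/w}n^{O(1)}$. The hidden constants depend on $\mathcal C$ and $w$.

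**If $\psi$ is satisfiable, there is a separator.** Let $\sigma_v$ be the shares of a satisfying assignment. Let $F$ be the substructure of $A$ induced by the elements $(v,\sigma_v)$. Its Gaifman graph is $G$, and $F\to A$.

Suppose $F\to B$. Projecting to $B_0$ gives a graph homomorphism from $G$ that sends each $v$ to a vertex of some colour $(v,J_v)$. Since $B_0$ is $\mathcal P$-free, some $j$ belongs to $J_v$ for all $v\in Y_j$. Since $Y_j$ is connected, the images of all its vertices carry the same objection $(C,\rho)$ for $j$.

The unary atoms now force $\rho(v,g)=\sigma_v[g]$ for all $v\in X_j$ and all groups $g$ that meet $C$. As $|X_j|=w$, the interpolating polynomials are those of the satisfying assignment. So this assignment falsifies $C$, a contradiction.

**If $\psi$ is unsatisfiable, there is no separator.** Let $F$ have its Gaifman graph in $\mathcal C$, and let $y\mapsto(\lambda(y),\sigma_y)$ be a homomorphism from $F$ to $A$. Then $\lambda$ labels the Gaifman graph. Choose marks $(X_j,Y_j,W_j)_{j\in J}$ that catch all its sections, and colour each element $y$ by

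$$\bigl(\lambda(y),\ \{j: y\in W_j\}\bigr).$$

A homomorphism from a member of $\mathcal P$ would be an uncaught section. So the coloured graph is $\mathcal P$-free, and it has a colour-preserving homomorphism $h$ to $B_0$.

Consider $j\in J$ and a component $Q$ of the graph induced by $W_j$. For each $v\in X_j$, at most one $y\in Q$ has label $v$. Place $\sigma_y$ on $v$ if there is such a $y$, and the zero vector otherwise. These $w$ vectors determine an assignment, which falsifies some clause $C$. The clause $C$ and the relevant entries of the vectors form an objection for $j$. Attach it to every element of $Q$.

Send each element $y$ to $h(y)$ together with its attached objections. This preserves the predicates $L_v$. It preserves edges, because adjacent elements of $W_j$ lie in the same component. Finally, if $P_{g,a}(y)\in F$, then $\sigma_y[g]=a$, and every objection attached to $y$ that specifies a value at $(\lambda(y),g)$ specifies $\sigma_y[g]$. Hence $F\to B$.

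**Conclusion.** For every fixed $w$, satisfiability of 3-CNF formulas is decidable in time $2^{2cn/w}n^{O(1)}$, where $c$ does not depend on $w$. This contradicts ETH. ∎

### C.3 Corollary 1

The upper bounds follow from Theorem 1 and (1). For DEF on unary units, test every constant of $D$.

For the lower bounds, use the dataset from the proof of Proposition 4(2). Since $x\leftarrow\mathsf{tag}(x)$ interprets $\mathbf U$, the essential expansion is contained in $\mathbf U\cup\{\tau\}$. So DEF holds iff a separator exists.

Next, add a third extended copy of $A$, with root $a_3$, and put $\tau'=\langle a_3\rangle$. Explanations that interpret $\mathbf U$ have no constants, so $\tau'\in\mathit{ess}_{\mathcal C}(\mathbf U)$. Thus $E(\tau')\subsetneq E(\tau)$ if a separator exists, and $E(\tau')=E(\tau)$ otherwise. This handles PREC and SIM.

For INC, remove the atom $\mathsf{tag}(a_3)$, so that $\tau'\notin E(\tau)$. The explanation built from a separator does not use $\mathsf{tag}$, so it interprets $\mathbf U\cup\{\tau'\}$. Hence $\tau\notin E(\tau')$ iff a separator exists, and (1) gives the reduction. ∎

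### C.4 Theorem 2

If $\mathcal C$ omits a path, apply Proposition 1(3) and Theorem 1.

Otherwise $\mathcal C$ contains all paths and has pathwidth at most some $k$. By Lemma 4, the pair $(A_{k+1},B_{k+1})$ has a separator iff $\mathcal N$ rejects a nonempty word. This proves PSPACE-hardness of SEP($\mathcal C$) with a fixed first structure and a fixed signature.

For membership, guess a structure $F$ along a path decomposition, keeping a boundary of at most $k+1$ elements. Each step does one of three things:

- it adds a boundary element, together with its image in $A$;
- it adds an atom on boundary elements whose image belongs to $A$;
- it drops an element from the boundary.

Store only the type of the current Gaifman graph, the image of the boundary in $A$, and the set of maps from the boundary to $B$ that extend to homomorphisms. These data take polynomial space and can be updated at each step.

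Accept when the boundary is empty, the stored type is that of a graph in $\mathcal C$, and the stored set of maps is empty. Acceptance is possible iff there is a separator. So SEP($\mathcal C$) is in NPSPACE, which equals PSPACE. Proposition 4 transfers both bounds to medial ESS($\mathcal C$). ∎
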